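# Short Convergence Proofs for Sketchy Empirical Natural Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two convergence theorems for the sketchy empirical natural gradient method (SENG) of Yang, Xu, Wen, Chen and Xu. The original proofs estimate the distance between the sketched and the exact direction. We work instead with a linear equation that the sketched direction itself satisfies, so the exact direction never enters. Global convergence to stationarity then follows from the Cauchy–Schwarz inequality and two summations along each sample path. Linear convergence for wide two-layer ReLU networks follows from one induction. Both theorems are obtained under weaker hypotheses. The first needs no unbiasedness and has an explicit sketching tolerance of optimal order. The second holds for any bounded damping and any step size in $(0,1]$.

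## 1. Introduction

Curvature information can speed up the training of a neural network, provided that it is cheap to use. The training problem is

$$\min_{\theta\in\mathbb R^n}\ \Psi(\theta)=\frac1N\sum_{i=1}^N\psi_i(\theta),$$

where $\psi_i$ is the loss on the $i$-th sample. The SENG method (Yang et al., 2020) preconditions a stochastic gradient by a damped empirical Fisher matrix, and lowers the cost by sketching a least squares subproblem. Its authors prove global convergence for smooth nonconvex $\Psi$ (their Theorem 3) and linear convergence in the neural tangent kernel (NTK) regime (their Theorem 4). All comparisons below refer to the arXiv version of their paper. We know of no shorter proof of either theorem in the literature.

Their global analysis starts with a perturbation bound for sketched ridge regression in the style of Wang et al. (2017). It continues with descent in conditional expectation and ends with an upcrossing argument. Upcrossing arguments for gradient-related directions appear in Bertsekas & Tsitsiklis (2000). They were simplified for SGD by Orabona (2020) and put in a general form by Li & Milzarek (2022). Another route is to show that the squared gradient norm has a limit. It is taken, under additional smoothness, by Bottou (1998) and Bottou et al. (2018).

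In the NTK regime, Du et al. (2019) analyze gradient descent and Zhang et al. (2019) analyze natural gradient descent. The original proof for SENG perturbs the latter analysis and quotes its lemmas on the Jacobian. Oymak & Soltanolkotabi (2019) control gradient descent by a potential that adds the residual norm to the distance from initialization. Cayci (2024) treats damped Gauss–Newton steps for smooth activations, without sketching.

In this paper, both theorems are derived from the identity (2) below. The identity is elementary and not new: it is recorded in a commented-out passage of the source file of Yang et al. (2020), although their proofs do not use it. Our contribution is the pair of one-step estimates drawn from it, Lemmas 5 and 7. We combine them with Bottou's idea and with the potential of Oymak and Soltanolkotabi. Table 1 lists the savings. No result of the papers above is used without proof.

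*Table 1. Steps of the original proofs and their replacements.*

| Theorem | Yang et al. (2020) | This paper |
|---|---|---|
| 3 | Comparison of two ridge solutions by SVD, pseudoinverse and matrix square roots | Identity (2) and Cauchy–Schwarz |
| 3 | Expected descent with three directions | Pathwise descent with one direction |
| 3 | Contradiction with two subsequences | One absolutely convergent series |
| 4 | Eigendecomposition, two perturbation bounds for inverses, four integral terms | One inner product and the triangle inequality |
| 4 | Separate distance lemma, then contradiction | One monotone potential |
| 4 | Jacobian bounds quoted | Jacobian bounds proved by Markov's inequality |

## 2. The SENG Direction

Norms are Euclidean or spectral unless marked otherwise. At iteration $k$ the method has a gradient estimate $g_k$, a damping parameter $\lambda_k>0$ and a matrix $U_k\in\mathbb R^{n\times\varrho}$. In practice the columns of $U_k$ are scaled per-sample gradients, so that $U_kU_k^\top$ is the empirical Fisher matrix. The method draws a sketching matrix $\Omega_k\in\mathbb R^{q_k\times n}$ and, with $S_k=\Omega_k^\top\Omega_k$, computes

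$$b_k=(\lambda_kI+U_k^\top S_kU_k)^{-1}U_k^\top S_kg_k,\qquad d_k=\frac{U_kb_k-g_k}{\lambda_k},\qquad \theta_{k+1}=\theta_k+\alpha_kd_k. \tag{1}$$

These are the vectors $\hat b_k$ and $\hat d_k$ of Yang et al. (2020). We omit the hats, and we omit the index $k$ when discussing a single step.

The definition of $b$ gives $\lambda b=U^\top S(g-Ub)=-\lambda U^\top Sd$. Substituting $b=-U^\top Sd$ into the definition of $d$ yields

$$-g=\lambda d+UU^\top Sd. \tag{2}$$

This is the only property of $d$ that we use.

## 3. Convergence Analysis

This section states the two theorems and explains why they contain the original ones. The numbering agrees with that of Yang et al. (2020).

### 3.1. Global Convergence

Let the columns of $Q_k$ be an orthonormal basis of the range of $U_k$. Let $\mathcal F_k$ be the $\sigma$-field of everything determined before $\Omega_k$ is drawn, including $\theta_k,g_k,U_k,\lambda_k$ and the earlier sketches.

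**Assumption 1.** Let $\eta_k,\epsilon_k\in(0,1)$. For each vector $v$ fixed before $\Omega_k$ is drawn, the following hold together with probability at least $1-\delta_k$, given $\mathcal F_k$:

- **A.1** $\ \|Q_k^\top(S_k-I)Q_k\|\le\eta_k$.
- **A.2** $\ \|Q_k^\top(S_k-I)v\|^2\le\epsilon_k\|v\|^2$.

As in the original proof, A.2 is applied to $v=g_k^\perp:=(I-Q_kQ_k^\top)g_k$. Let $\Gamma_k$ be the event that A.1 and A.2 hold for this vector, and let $\Gamma=\bigcap_{k\ge0}\Gamma_k$. Successive conditioning gives

$$\mathbb P(\Gamma\mid\mathcal F_0)\ge\prod_{k\ge0}(1-\delta_k). \tag{3}$$

**Assumption 2.**

- **B.1** $\Psi$ is differentiable and bounded below, and $\nabla\Psi$ is $L$-Lipschitz.
- **B.2** There are constants $h_1,h_2>0$ with $h_1I\preceq H_k:=\lambda_kI+U_kU_k^\top\preceq h_2I$ for all $k$.
- **B.3** $\mathbb E\|g_k-\nabla\Psi(\theta_k)\|^2\le\sigma_k^2$ for all $k$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that*

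$$\eta_k^2+\epsilon_k\le\frac{h_1}{4h_2}\quad\text{for all }k. \tag{4}$$

*If $0<\alpha_k\le h_1/(2L)$, $\sum\alpha_k=\infty$ and $\sum\alpha_k\sigma_k^2<\infty$, then*

$$\lim_{k\to\infty}\nabla\Psi(\theta_k)=0$$

*almost surely on $\Gamma$, and hence with probability at least $\prod_{k\ge0}(1-\delta_k)$.*

Appendix A contains the proof. The original hypotheses imply ours, for three reasons.

- The original theorem takes $(\sqrt{\epsilon_k}+\eta_k)/(1-\eta_k)$ sufficiently small. Condition (4) holds once this ratio is at most $\frac12\sqrt{h_1/h_2}$.
- Its step sizes satisfy $\alpha_k\le h_1^2/(2Lh_2)$, which is at most $h_1/(2L)$.
- Its conditional variance bound implies B.3. Its further assumptions, that $g_k$ is unbiased and independent of $U_kU_k^\top$, are not needed.

Under Assumptions 1 and 2, the tolerance (4) is optimal up to a constant factor. To see this, let $n=2$ and $h_2\ge6h_1$, and at every step take

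$$\lambda=h_1,\qquad U=(\sqrt{h_2-h_1},\,0)^\top,\qquad \Omega=(1,\,s),\qquad s=\frac{2\sqrt{h_1h_2}}{h_2-h_1}.$$

Then B.2 holds, A.1 holds for every $\eta$, and A.2 holds with $\epsilon=s^2<6h_1/h_2$. Use exact gradients of $\Psi(\theta)=\frac12(c^\top\theta)^2$, where $c=(\sqrt{h_2},\sqrt{h_1})^\top$. By (2), each $d_k$ is a multiple of $(h_2^{-1/2},-h_1^{-1/2})^\top$. This vector is orthogonal to $c$, so the gradient never changes.

### 3.2. Linear Convergence in Wide Neural Networks

Consider the two-layer network

$$f(x,\theta)=\frac1{\sqrt m}\sum_{j=1}^m a^j\max\{x^\top w^j,0\},$$

in which only $\theta=(w^1,\dots,w^m)$ is trained. For data $\{x_i,y_i\}_{i=1}^N$, let $r(\theta)\in\mathbb R^N$ have entries $f(x_i,\theta)-y_i$, and let $\Psi=\frac12\|r\|^2$. The Jacobian $J(\theta)\in\mathbb R^{N\times n}$ has $(i,j)$ block

$$m^{-1/2}a^j\chi_{ij}(\theta)\,x_i^\top,\qquad \chi_{ij}(\theta)=\mathbf 1\{x_i^\top w^j\ge0\}.$$

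Write $r_k=r(\theta_k)$ and $J_k=J(\theta_k)$. In this setting SENG is the iteration (1) with $U_k=J_k^\top$, $g_k=J_k^\top r_k$ and $\alpha_k\equiv\alpha$. Let $\mu$ and $\Lambda$ be the smallest and largest eigenvalues of the limiting Gram matrix $G^\infty=\mathbb E[J_0J_0^\top]$.

**Theorem 4.** *Let $w_0^j\sim\mathcal N(0,\nu^2I)$ and $a^j\sim\mathrm{unif}\{-1,1\}$ be mutually independent. Suppose that $\|x_i\|=1$, $|y_i|\le Y$ and $\mu>0$, and that Assumption 1 holds with $\eta_k\le\frac1{32}\sqrt{\mu/\Lambda}$. Let $\alpha\in(0,1]$, $\lambda_k\in(0,\bar\lambda]$, $\delta\in(0,1)$ and*

$$m\ge C\,(Y^2+\nu^2)\,\frac{N^4}{\nu^2\mu^4\delta^3}, \tag{5}$$

*where $C$ is a sufficiently large absolute constant. Then, with probability at least $(1-\delta)\prod_{k\ge0}(1-\delta_k)$,*

$$\|r_k\|^2\le\zeta^k\|r_0\|^2\quad\text{for all }k,\qquad \zeta=\Big(1-\frac{3\alpha\mu}{4(\mu+2\bar\lambda)}\Big)^2\in(0,1).$$

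Appendix B contains the proof, which does not use A.2.

The original statement writes the width as $\Omega(n^4/(\nu^2\lambda_0^4\delta^3))$. This is the notation of Zhang et al. (2019), in which $n$ is the number of samples and $\lambda_0=\mu>0$. Condition (5) is the same bound with the factor $Y^2+\nu^2$ in the implied constant displayed. Some such dependence on $\nu$ is unavoidable: if $N=1$, then $J_0=0$ with probability $2^{-m}$, however large $\nu$ is.

The original proof also takes $\lambda_k$ sufficiently small and $\alpha<1$, and Theorem 4 covers all such choices. For $\bar\lambda\le\mu/16$ and $\alpha\le3/4$, our $\zeta$ is at most the value $1-\alpha$ obtained there.

## 4. Conclusion

The SENG direction can be analyzed without comparing it to the natural gradient. In equation (2), the effect of the sketch is bounded by a small multiple of the length of the step actually taken. For a smooth objective this gives descent on every sample path in $\Gamma$, up to summable noise. For a wide network it gives the sketching error the same form as the linearization error, and one inequality absorbs both. Like the original theorems, our results concern the direction (1). They do not cover the further approximations made in the implicit and distributed variants of SENG.

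## A. Proof of Theorem 3

We first show that $d$ makes an acute angle with $-g$ and is not too short.

**Lemma 5.** *Assume B.2 and (4). On $\Gamma_k$,*

$$\langle g_k,d_k\rangle\le-\frac{h_1}2\|d_k\|^2\qquad\text{and}\qquad\|g_k\|\le2h_2\|d_k\|.$$

*Proof.* Write (2) as

$$-g=Hd+Uu,\qquad u=U^\top(S-I)d.$$

By (2), the component of $d$ orthogonal to the range of $U$ is $d^\perp=-g^\perp/\lambda$, so A.2 applies to $d^\perp$. Apply A.1 and A.2 to the two orthogonal parts of $d=QQ^\top d+d^\perp$, and then use Cauchy–Schwarz:

$$\|Q^\top(S-I)d\|\le\eta\|Q^\top d\|+\sqrt\epsilon\,\|d^\perp\|\le\sqrt{\eta^2+\epsilon}\,\|d\|.$$

Since $U^\top=U^\top QQ^\top$ and $\|U\|^2\le h_2$, condition (4) gives

$$\|u\|^2\le\tfrac14h_1\|d\|^2\le\tfrac14d^\top Hd.$$

We also have $\|U^\top d\|^2\le d^\top Hd$. Therefore

$$-\langle g,d\rangle=d^\top Hd+\langle U^\top d,u\rangle\ge\tfrac12d^\top Hd\ge\tfrac12h_1\|d\|^2.$$

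Finally, $\|g\|\le h_2\|d\|+\sqrt{h_2}\,\|u\|\le2h_2\|d\|$. ∎

*Proof of Theorem 3.* Put $e_k=\nabla\Psi(\theta_k)-g_k$ and $\gamma_k=\|\nabla\Psi(\theta_k)\|$. By B.3, the series $\sum\alpha_k\|e_k\|^2$ has finite expectation, so it is almost surely finite. Fix an outcome in $\Gamma$ for which it is finite. The rest of the proof is deterministic.

By B.1, Lemma 5 and $L\alpha_k\le h_1/2$,

$$\begin{aligned}
\Psi(\theta_{k+1})-\Psi(\theta_k)&\le\alpha_k\langle g_k+e_k,d_k\rangle+\frac{L\alpha_k^2}2\|d_k\|^2\\
&\le\alpha_k\Big(\|e_k\|\|d_k\|-\frac{h_1}4\|d_k\|^2\Big)
\le\alpha_k\Big(\frac2{h_1}\|e_k\|^2-\frac{h_1}8\|d_k\|^2\Big).
\end{aligned}$$

Since $\Psi$ is bounded below, summing gives $\sum\alpha_k\|d_k\|^2<\infty$. Since $\gamma_k\le2h_2\|d_k\|+\|e_k\|$, also $\sum\alpha_k\gamma_k^2<\infty$.

By B.1 again, $|\gamma_{k+1}-\gamma_k|\le L\alpha_k\|d_k\|$. Hence

$$|\gamma_{k+1}^2-\gamma_k^2|\le L\alpha_k\|d_k\|\big(2\gamma_k+L\alpha_k\|d_k\|\big)\le L\alpha_k\big(\gamma_k^2+(1+h_1)\|d_k\|^2\big).$$

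The right side is summable, so $\gamma_k^2$ converges. Its limit is zero, because $\sum\alpha_k\gamma_k^2<\infty$ and $\sum\alpha_k=\infty$. The probability bound follows from (3). ∎

The same proof covers the case in which (1) is applied to each layer separately and $\Gamma_k$ is the event that all the sketches at step $k$ succeed. Indeed, the first inequality of Lemma 5 and the square of the second add over layers.

## B. Proof of Theorem 4

Let $R=2\|r_0\|/\sqrt\mu$, and let $\mathcal B$ be the closed ball of radius $R$ about $\theta_0$. The first lemma concerns only the initialization. It uses the known method of counting changes of activation (Du et al., 2019; Zhang et al., 2019; Oymak & Soltanolkotabi, 2020), and we prove it for completeness.

**Lemma 6.** *If (5) holds with $C=2^{41}$, then with probability at least $1-\delta$, every $\theta\in\mathcal B$ satisfies*

$$\|J(\theta)-J_0\|\le\tfrac1{32}\sqrt\mu,\qquad \sigma_{\min}(J(\theta)^\top)\ge\tfrac34\sqrt\mu,\qquad \|J(\theta)\|\le2\sqrt\Lambda. \tag{6}$$

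*Proof.* Put $t=2^{-13}\nu\delta\mu/N$ and $Z=\frac1m\#\{(i,j):|x_i^\top w_0^j|\le t\}$. Then

$$\mathbb E\|r_0\|^2\le N(Y^2+\nu^2),\qquad \mathbb E\|J_0J_0^\top-G^\infty\|_F^2\le\frac{N^2}m,\qquad \mathbb EZ\le\frac{Nt}\nu.$$

The first bound holds because $f(x_i,\theta_0)$ has mean $0$ and variance $\nu^2/2$. The second holds because each entry of $J_0J_0^\top$ is an average of $m$ independent variables in $[-1,1]$. The third holds because the density of $x_i^\top w_0^j$ is at most $1/(2\nu)$. By Markov's inequality, with probability at least $1-\delta$ all three random variables are at most $3/\delta$ times these bounds. We work on this event.

Let $\theta\in\mathcal B$. If $\chi_{ij}(\theta)\ne\chi_{ij}(\theta_0)$, then $|x_i^\top w_0^j|\le\|w^j-w_0^j\|$. At most $R^2/t^2$ indices $j$ have $\|w^j-w_0^j\|>t$. Therefore

$$\|J(\theta)-J_0\|_F^2=\frac1m\#\{(i,j):\chi_{ij}(\theta)\ne\chi_{ij}(\theta_0)\}\le Z+\frac{NR^2}{mt^2}\le\frac{3\mu}{2^{13}}+\frac{12\cdot2^{26}\mu}{C}\le\frac\mu{2^{10}}.$$

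This proves the first claim.

The diagonal entries of $G^\infty$ equal $1/2$, so $\mu\le1/2$. Thus (5) gives $\|J_0J_0^\top-G^\infty\|^2\le3N^2/(m\delta)\le\mu^2/16$. The $N$ singular values of $J_0^\top$ therefore lie in $[\sqrt{3\mu/4},\sqrt{5\Lambda/4}]$. Passing to $J(\theta)^\top$ moves each of them by at most $\sqrt\mu/32$, which proves the other two claims. ∎

Define the potential

$$V_k=\|\theta_k-\theta_0\|+\frac2{\sqrt\mu}\|r_k\|.$$

**Lemma 7.** *In the setting of Theorem 4, suppose that (6) holds on $\mathcal B$, that A.1 holds at step $k$, and that $V_k\le R$. Then $V_{k+1}\le V_k$ and $\|r_{k+1}\|^2\le\zeta\|r_k\|^2$.*

*Proof.* Write $r=r_k$ and $J=J_k$. Since $V_k\le R$, the bounds (6) apply to $J$. Put $z=(r+JSd)/\lambda$. Then (2) and the definition of $z$ give

$$d=-J^\top z,\qquad r=\lambda z-JSd. \tag{7}$$

If $z=0$, then $d=0$ and $r=0$, and both claims hold. Assume $z\neq0$.

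By (7), $d$ lies in the range of $J^\top$. Hence A.1 gives

$$d^\top Sd\ge\tfrac{31}{32}\|d\|^2,\qquad \|J(S-I)d\|\le\eta\|J\|\|d\|\le\tfrac1{16}\sqrt\mu\,\|d\|. \tag{8}$$

By (6), we also have $\|d\|\ge\frac34\sqrt\mu\,\|z\|$. Taking the inner product of $r$ with $z$ in (7), we obtain

$$\|r\|\|z\|\ge\lambda\|z\|^2+d^\top Sd\ge\Big(\lambda\|z\|+\tfrac23\sqrt\mu\,\|d\|\Big)\|z\|.$$

Thus

$$D:=\|r\|-\lambda\|z\|\ \ge\ \tfrac23\sqrt\mu\,\|d\|\ \ge\ \tfrac12\mu\|z\|. \tag{9}$$

In particular $\alpha\|d\|\le2\|r\|/\sqrt\mu$, so $\|\theta_{k+1}-\theta_0\|\le V_k\le R$. The segment from $\theta_k$ to $\theta_{k+1}$ therefore lies in $\mathcal B$. The residual is continuous and piecewise linear along this segment, so $r_{k+1}=r+\alpha\bar Jd$ with $\bar J=\int_0^1J(\theta_k+s\alpha d)\,ds$. By (6), $\|\bar J-J\|\le\sqrt\mu/16$.

Using (7), write

$$r_{k+1}=(1-\alpha)r+\alpha\big(\lambda z-J(S-I)d+(\bar J-J)d\big).$$

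The triangle inequality, together with (8) and (9), gives

$$\|r_{k+1}\|\le\|r\|-\alpha D+\tfrac18\alpha\sqrt\mu\,\|d\|\le\|r\|-\tfrac34\alpha D. \tag{10}$$

Both claims now follow from (9) and (10). First,

$$V_{k+1}-V_k\le\alpha\|d\|-\frac{3\alpha D}{2\sqrt\mu}\le0.$$

Second, $\|r\|=D+\lambda\|z\|\le(1+2\bar\lambda/\mu)D$, so (10) yields $\|r_{k+1}\|\le\sqrt\zeta\,\|r\|$. ∎

*Proof of Theorem 4.* The event of Lemma 6 belongs to $\mathcal F_0$. By (3), its intersection with $\Gamma$ has probability at least $(1-\delta)\prod_{k\ge0}(1-\delta_k)$. Since $V_0=R$, induction shows that on this intersection Lemma 7 applies at every step. Hence $\|r_k\|^2\le\zeta^k\|r_0\|^2$ for all $k$. ∎
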